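# What Can a Safe Controller Learn?

Claude

*Autonomous unpublished manuscript*

### The Learnable Subspace of a Linear System with Finite Headroom

## Abstract

A controller that must respect a hidden damage budget under every plausible model may be unable to run the experiments it needs. Saligrama showed that bounded precommitment information can force linear regret. He left open when adaptation is possible with vector parameters, nonresetting dynamics, or sublinear information growth. We answer this for stable linear systems with Gaussian sensor noise, a quadratic budget, convex constraints, periodic convex costs, and any compact semialgebraic uncertainty set.

At each frequency, an oracle can operate in the kernel of the stress transfer matrix. We construct a subspace of this kernel, the *learnable subspace*, and prove that it is exactly the part available to a uniformly safe controller. Optimal regret per step converges to the difference of two convex programs, and one policy attains this limit at every model. The subspace does not depend on the cost, the noise level, or the vanishing risk level. At risk $T^{-2}$, minimax regret is either linear with a computable slope or $O(T^{1-\alpha})$ for some $\alpha>0$, and it is decidable which holds.

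With a fixed budget, the precommitment information of two models is either bounded or $\Theta(T^\beta)$ for a rational $\beta\in(0,1]$. Every such exponent occurs, and any growth suffices for that pair. Finite classes are decided by linear matrix inequalities. Convex uncertainty in the output matrices permits no first-order gain over robust control, even when a safe experiment identifies the model at the parametric rate.

## 1 Introduction

A uniformly safe controller meets its safety specification with probability at least $1-\eta_T$ under every model in an uncertainty set $\Theta$. Its regret is measured against a safe oracle that knows the model. Saligrama [1] observed that the specification may forbid the experiments that adaptation requires. If informative inputs consume a finite hidden resource, called *headroom*, then the evidence available before an irreversible action can be bounded, and regret can be linear.

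That result is a one-sided certificate for a pair of models. The positive theorem in [1] needs an ordered scalar parameter and a reset. Three cases are left open [1, Section 9]: unbounded but sublinear information, alternatives that can be separated one at a time but not by one policy, and vector parameters without resets. We settle all three for stable linear systems with periodic costs and no process noise.

**Robust, oracle, and learnable inputs.** Let $S_\theta(\omega)$ be the transfer matrix from the input to the stress signal whose energy consumes headroom. A sinusoid $ve^{i\omega t}$ can be sustained under $\theta$ only if $S_\theta(\omega)v=0$. A controller that never learns needs this for every model. We define a subspace $L_\theta(\omega)$ between these two kernels:
$$
\mathcal N(\omega):=\bigcap_{\phi\in\Theta}\ker S_\phi(\omega)\ \subseteq\ L_\theta(\omega)\ \subseteq\ \ker S_\theta(\omega).\tag{1}
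$$
Theorem 1 shows that the best average cost of a uniformly safe controller at $\theta$ is the optimal steady-state cost with inputs confined to $L_\theta$.

**Deadlock.** The obstruction comes from sets of models. Call a set a *deadlock* if experiments that are safe for all its members carry little information about which member is true. Each member then prevents the exclusion of the others. For linear systems this is a frequency-domain inequality. The learnable subspace consists of the directions that remain asymptotically harmless on every deadlock around the true model.

**A four-input example.** Let $\theta\in[0,1]$ and fix the headroom. The stress is $u^{(1)}+\theta u^{(2)}+\theta^2u^{(3)}$, and the sensor reads $\theta u^{(4)}$ in noise. The fourth input causes no stress, so every pair of models has linearly growing precommitment information. Nevertheless,
$$
L_\theta=\operatorname{span}\{(0,0,0,1),\ (\theta^2,-2\theta,1,0)\}.\tag{2}
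$$
The three spaces in (1) have dimensions one, two and three. The learner gains one direction over robust control and can never gain the last.

**Why the bounds meet.** The lower bound applies to deadlocks with bounded information. The policy escapes every set on which $T^a$ nats are safely available, for any fixed $a>0$. We show that a deadlock always has a witness with boundedly many models. This makes deadlocks semialgebraic, and a semialgebraic quantity that is unbounded grows polynomially. No case remains between the two bounds.

**Contributions.**

1. **Exact limit.** We determine optimal regret per step, both at each model and in the minimax sense, and show that safe oracle attainability is decidable (Theorem 1).
2. **Mechanisms.** We obtain impossibility results for stress sensors and convex uncertainty, an exact slope in the regulation example of [1], and a headroom threshold at $\sqrt T$ for its thermal device.
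3. **Recovery.** A bounded number of adaptively chosen sinusoids, followed by one ramp, attains the limit without resets.
4. **Computation.** We classify the growth of precommitment information (Theorem 2) and give an exact semidefinite test for finite classes (Theorem 3).

## 2 Setup

### 2.1 Linear systems with hidden headroom

A model is a tuple of real matrices $\theta=(A,B,C_z,D_z,C_s,D_s)$, with
$$
x_{t+1}=Ax_t+Bu_t,\qquad z_t=C_zx_t+D_zu_t,\qquad s_t=C_sx_t+D_su_t,\qquad x_1=0 .
$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the stress $s_t$ lies in $\mathbb R^k$. Static systems ($n=0$) are allowed. After choosing $u_t\in\mathcal U$, the controller observes $y_t=z_t+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2I)$ and $\sigma>0$. Policies may be randomized and history dependent.

A trajectory is *safe* under $\theta$ if
$$
z_t\in\mathcal Z\quad(t\le T),\qquad\qquad \sum_{t=1}^T|s_t|^2\le h_T:=d_0T^\gamma .
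$$
The case $\gamma=0$ is the finite headroom of [1]. A policy is *uniformly safe* if its trajectory is safe with probability at least $1-\eta_T$ under every $\theta\in\Theta$.

The cost is $J_T(\pi;\theta)=\mathbb E_\theta^\pi\sum_{t\le T}\ell_t(z_t,u_t)$. The oracle cost $J_T^\star(\theta)$ is its infimum over policies that meet the chance constraint under $\theta$ alone. Regret and minimax regret are
$$
R_T(\pi;\theta)=J_T(\pi;\theta)-J_T^\star(\theta),\qquad
\mathfrak R_T=\inf_{\pi\text{ uniformly safe}}\ \sup_{\theta\in\Theta}R_T(\pi;\theta).
$$

**Assumption 1 (Standing conditions).**

- **(A1)** $\Theta$ is nonempty, compact and semialgebraic. Every $A$ has spectral radius below one.
- **(A2)** $\mathcal U$ and $\mathcal Z$ are closed, convex and semialgebraic, with the origin in their interiors. The set $\mathcal U$ is bounded.
- **(A3)** The costs $\ell_t$ are finite, convex, semialgebraic, and $p$-periodic in $t$.
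- **(A4)** $d_0>0$, $\gamma\in[0,1)$ is rational, $\eta_T\to0$, and $\log(1/\eta_T)=T^{o(1)}$.

This includes finite classes, polytopes, norm balls and polynomial parametrizations, with quadratic tracking of a set point or periodic reference.

Constants $c,C>0$ depend only on the problem data, never on $\theta$, $T$ or the policy. We take $T$ large throughout.

Let $G_\theta(\omega)$ and $S_\theta(\omega)$ be the transfer matrices from $u$ to $z$ and to $s$, evaluated at $e^{i\omega}$. By compactness, the impulse responses decay exponentially, uniformly on $\Theta$. Both transfer matrices have denominator $a_\theta(\omega)=\det(e^{i\omega}I-A)$, with $c\le|a_\theta|\le C$. Their numerators are polynomials in $e^{i\omega}$ of degree at most $n$ with bounded real coefficients. In particular, $G_\theta(\omega)$ is Lipschitz in $\theta$, uniformly in $\omega$.

The signals $x,z,s$ are uniformly bounded, and the costs are Lipschitz on the relevant range. By (A2), there is $c>0$ such that
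$$
z\in\mathcal Z,\quad 0\le\nu\le1,\quad |e|\le c\nu\quad\Longrightarrow\quad(1-\nu)z+e\in\mathcal Z,\tag{3}
$$
and likewise for $\mathcal U$.

We use two facts from real algebraic geometry [2].

- **(S1)** A set defined by a first-order formula in polynomial inequalities is semialgebraic. For algebraic coefficients, a quantifier-free description is computable.
- **(S2)** A semialgebraic function of $T\ge1$ is eventually zero or asymptotic to $c'T^\beta$, with $c'\ne0$ and $\beta$ rational.

When applying these facts, we treat $T$ as real and a frequency as a point of the unit circle.

### 2.2 Deadlocks and the learnable subspace

For $V\subseteq\Theta$ and $v\in\mathbb C^m$, define
$$
\rho_V(\omega,v)^2:=\frac1{h_T}\sup_{\phi\in V}|S_\phi(\omega)v|^2+\frac{|v|^2}{T}.
$$
Up to constants, this is the share of the available headroom and input energy used by one step of the sinusoid $ve^{i\omega t}$.

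**Definition 1 (Deadlock).** A set $V\ni\theta$ is a *$K$-deadlock at $\theta$* if
$$
|(G_\phi-G_\theta)(\omega)v|^2\le K\rho_V(\omega,v)^2\qquad\text{for all }\phi\in V,\ \omega,\ v.\tag{4}
$$
Let $N=km(n+1)+2$. Write $V_{K,T}(\theta)$ for the union of all $K$-deadlocks at $\theta$ with at most $N$ elements.

**Definition 2 (Learnable subspace).** A vector $v\in\mathbb C^m$ belongs to $L_\theta(\omega)$ if, for every $K\ge1$ and $\delta>0$ and all sufficiently large real $T$, there is $v'$ with
$$
|v'-v|\le\delta,\qquad \sup_{\phi\in V_{K,T}(\theta)}|S_\phi(\omega)v'|\le\delta\varepsilon_T,\qquad\text{where }\varepsilon_T:=\sqrt{h_T/T}.
$$

This is a linear subspace, and $L_\theta(-\omega)=\overline{L_\theta(\omega)}$. It satisfies (1), since $\theta\in V_{K,T}(\theta)$ and $\varepsilon_T\to0$. Changing $d_0$ changes $K$ and $\delta$ by constant factors, so $L_\theta$ depends only on $\Theta$ and $\gamma$.

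### 2.3 Steady-state programs

Write a real $p$-periodic input as $w_t=\sum_{\omega\in\Omega}\hat w(\omega)e^{i\omega t}$, where $\Omega=\{2\pi j/p:0\le j<p\}$. Let $G_\theta w$ and $S_\theta w$ be the periodic responses, and let $\|\cdot\|_{\rm rms}$ be the root mean square over one period. Define
$$
\mathcal A_\theta=\{w:\ w_t\in\mathcal U,\ (G_\theta w)_t\in\mathcal Z\text{ for all }t\},\qquad
f_\theta(w)=\frac1p\sum_{t=1}^p\ell_t\bigl((G_\theta w)_t,w_t\bigr).
$$
For a set of models $V$ and a family of subspaces $\mathcal L(\omega)$, put
$$
Q_T(\theta;V)=\min\Bigl\{f_\theta(w):\ w\in\mathcal A_\theta,\ \sup_{\phi\in V}\|S_\phi w\|_{\rm rms}\le\varepsilon_T\Bigr\},
$$
$$
Q_\infty(\theta;\mathcal L)=\min\bigl\{f_\theta(w):\ w\in\mathcal A_\theta,\ \hat w(\omega)\in\mathcal L(\omega)\text{ for }\omega\in\Omega\bigr\}.
$$
Both are convex programs in $mp$ variables, and $w=0$ is feasible in both.

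## 3 The Exact Limit of Safe Adaptation

### 3.1 The characterization

Define
$$
\Gamma(\theta):=Q_\infty(\theta;L_\theta)-Q_\infty(\theta;\ker S_\theta).
$$
In the minimax problem the worst model may move with $T$, so we also define
$$
F(\theta,K,T):=Q_T\bigl(\theta;V_{K,T}(\theta)\bigr)-Q_T(\theta;\{\theta\}),\qquad
\Gamma^\star:=\lim_{K\to\infty}\lim_{T\to\infty}\sup_{\theta\in\Theta}F(\theta,K,T).
$$
Definition 1 quantifies over at most $N$ models, so $F$ is semialgebraic by (S1). It is also bounded and nondecreasing in $K$. Hence the limits exist.

**Theorem 1 (Exact limit of safe adaptation).** Under Assumption 1 the following hold.

1. For every sequence of uniformly safe policies and every $\theta\in\Theta$,
$$\liminf_{T\to\infty}R_T(\pi_T;\theta)/T\ge\Gamma(\theta).$$
2. There are $\alpha>0$ and one sequence of uniformly safe policies $\pi_T^\star$ such that, for every $\theta\in\Theta$,
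$$R_T(\pi^\star_T;\theta)\le\Gamma(\theta)T+O_\theta(T^{1-\alpha}+\eta_TT).$$
3. $\mathfrak R_T/T\to\Gamma^\star$, and the same policies satisfy
$$\sup_\theta R_T(\pi_T^\star;\theta)\le\Gamma^\star T+O(T^{1-\alpha}+\eta_TT).$$
4. If the data have algebraic coefficients, then semialgebraic descriptions of $L$ and $\Gamma$ are computable, and $\Gamma^\star$ is a computable algebraic number. In particular, it is decidable whether $\mathfrak R_T=o(T)$.

*Interpretation.* To first order, the whole price of uniform safety is the replacement of $\ker S_\theta$ by $L_\theta$. There is no trade-off between models, because one policy is optimal at all of them. Lowering the sensor noise does not change the limit. At $\eta_T=T^{-2}$, rates such as $T/\log T$ cannot occur.

**Corollary 1 (Criterion for all tasks).** Regret $o(T)$ at $\theta$ is attainable for every cost satisfying (A3), of every period, if and only if $L_\theta(\omega)=\ker S_\theta(\omega)$ for all $\omega\in2\pi\mathbb Q$.

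*Proof.* Equality gives $\Gamma(\theta)=0$. Otherwise take a small $v\in\ker S_\theta(\omega)\setminus L_\theta(\omega)$. If $e^{i\omega}=\pm1$, both spaces are closed under conjugation, and we take $v$ real. The cost $|u_t-\operatorname{Re}(ve^{i\omega t})|^2$ then has $\Gamma(\theta)>0$. ∎

We now prove the lower bound. The proof of Theorem 1 is completed in Section 5.

### 3.2 Three reductions

The first lemma replaces an infinite set of models by boundedly many. The other two pass between trajectories and steady states. The proofs are in Appendix A.

**Lemma 1 (Finite witnesses).** There is $C_1\ge1$ such that the following hold for every nonempty $V\subseteq\Theta$ and $\delta\in(0,1)$.

- (a) Some $V'\subseteq V$ with $|V'|\le N-2$ satisfies $\rho_V^2\le C_1\rho_{V'}^2$ everywhere.
- (b) Some $V''\subseteq V$ with $|V''|\le(3/\delta)^{kmp}$ satisfies, for every $p$-periodic $w$,
$$(1-\delta)\sup_{\phi\in V}\|S_\phi w\|_{\rm rms}\le\max_{\phi\in V''}\|S_\phi w\|_{\rm rms}.$$
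- (c) $V_{K,T}(\theta)$ is a $K$-deadlock at $\theta$. It contains every $(K/C_1)$-deadlock at $\theta$, of any size.

**Lemma 2 (Windowing).** Let $w$ be bounded on $\mathbb Z$, and let $\chi:\mathbb Z\to[0,1]$ vanish for $t\le0$. Put $(\nabla\chi)_t=\chi_t-\chi_{t-1}$. For $H\in\{G_\theta,S_\theta\}$, the response to $\chi w$ is $\chi\,Hw+e$, where
$$
\|e\|_r\le C\|w\|_\infty\|\nabla\chi\|_r,\qquad r\in\{1,2,\infty\}.
$$

Thus switching a sinusoid of amplitude $\mu$ on and off leaves a transient of $\ell^1$ norm at most $C\mu$. A linear ramp of length $b$ leaves a transient with $\|e\|_\infty\le C/b$ and $\|e\|_2\le Cb^{-1/2}$.

**Lemma 3 (Averaging and the oracle).**

- (a) Let $\theta\in V$, with $V''$ as in Lemma 1(b). Suppose an input sequence is safe under $\theta$ and respects the headroom of every model in $V''$. Then its cost under $\theta$ is at least $T\bigl(Q_T(\theta;V)-C\delta-CT^{-1/2}\bigr)$.
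- (b) $-C(T^{-1/2}+\eta_T)\le J_T^\star(\theta)/T-Q_T(\theta;\{\theta\})\le CT^{-1/3}$.

### 3.3 The deadlock limit

**Proposition 1 (No escape from a deadlock).** For every uniformly safe $\pi$, every $\theta\in\Theta$, $K\ge1$ and $\delta\in(0,1)$,
$$
\frac{J_T(\pi;\theta)}T\ge Q_T\bigl(\theta;V_{K,T}(\theta)\bigr)-C\Bigl(\delta+T^{-1/2}+\delta^{-kmp}e^{CK}\sqrt{\eta_T}\Bigr).
$$

*Proof.* Apply Lemma 1 to $V=V_{K,T}(\theta)$, and put $V_0=\{\theta\}\cup V'\cup V''$. Let $\tau$ be the first $t$ at which $u_{1:t}$ exceeds the headroom of some model in $V_0$, with $\tau=T+1$ if there is none. As in [1], the event $\{\tau=t\}$ is decided before $y_t$ is seen.

Let $\tilde u$ equal $u$ before $\tau$ and zero from $\tau$ on. The state at time $\tau$ is bounded. Hence, for each model in $V_0$, the stress energy of $\tilde u$ over the infinite horizon is at most $h_T+C$.

Write $z^\phi$ for the output under $\phi$. Parseval's identity, (4) and Lemma 1(a) give, for every $\phi\in V_0$ and on every path,
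$$
\sum_{t<\tau}|z_t^\theta-z_t^\phi|^2\le\|(G_\phi-G_\theta)\tilde u\|_2^2
\le C_1K\Bigl(\sum_{\psi\in V'}\frac{\|S_\psi\tilde u\|_2^2}{h_T}+\frac{\|\tilde u\|_2^2}T\Bigr)\le CK.\tag{5}
$$

Let $\Lambda$ be the likelihood ratio of $\theta$ to $\phi$ for the observations before $\tau$. Under $\phi$, the variable
$$
\Lambda^2\exp\Bigl(-\sigma^{-2}\sum_{t<\tau}|z_t^\theta-z_t^\phi|^2\Bigr)
$$
is the terminal value of a Gaussian exponential martingale. So $\mathbb E_\phi\Lambda^2\le e^{CK}$.

Let $E_\phi$ be the event that $\tau\le T$ and the headroom of $\phi$ is exceeded at $\tau$. It is determined by the actions through $\tau$, and uniform safety gives $\mathbb P_\phi(E_\phi)\le\eta_T$. By Cauchy–Schwarz,
$$
\mathbb P_\theta(E_\phi)=\mathbb E_\phi[\Lambda\mathbf 1_{E_\phi}]\le e^{CK}\sqrt{\eta_T}.
$$
Therefore Lemma 3(a) applies outside an event of $\mathbb P_\theta$-probability at most $\eta_T+|V_0|e^{CK}\sqrt{\eta_T}$. On that event the cost is at least $-CT$. Since $|V_0|\le C\delta^{-kmp}$, the bound follows. ∎

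## 4 Mechanisms and Examples

### 4.1 Sensors that read the stress

Both conditions in the next result hold when the sensor reports the stress together with model-independent signals.

**Corollary 2 (Stress sensors).**

- (a) If $\gamma=0$ and $|(G_\phi-G_\theta)(\omega)v|\le|(S_\phi-S_\theta)(\omega)v|$ for all $\phi,\theta,\omega,v$, then $L_\theta=\mathcal N$ for every $\theta$.
- (b) If $\gamma>0$ and the reverse inequality always holds, then $\Gamma^\star=0$.

*Proof.* In (a), $\Theta$ is a $4d_0$-deadlock at every $\theta$. So $V_{K,T}(\theta)=\Theta$ for large $K$, and Definition 2 gives $L_\theta\subseteq\mathcal N$.

In (b), fix $K$ and let $w$ attain $Q_T(\theta;\{\theta\})$. For $\omega\in\Omega$, let $e$ be the supremum of $|(S_\phi-S_\theta)(\omega)\hat w(\omega)|$ over $\phi\in V_{K,T}(\theta)$. By (4),
$$
e\le\sqrt{K/h_T}\,(\varepsilon_T+e)+C\sqrt{K/T}.
$$
Since $h_T\to\infty$, we get $e\le C\sqrt{K/T}=o(\varepsilon_T)$, uniformly in $\theta$. Thus $(1-o(1))w$ is feasible for $Q_T(\theta;V_{K,T}(\theta))$, and $\sup_\theta F\to0$. ∎

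**Signed regulation.** Consider Variant II of [1, Section 4.2], with pole $\varrho$, input weight $\lambda$, and alternating requests of size $\bar w$. The regulated state is a known function of past inputs and requests, and the transient caused by the requests changes the cost by $O(1)$. Part (a) applies with $\mathcal N=\{0\}$.

Put $g=(1+\varrho)^{-1}$. The learner's steady-state cost is $g^2\bar w^2$, and the oracle's is $\min_x\{g^2(\bar w-x)^2+\lambda x^2\}$. Hence
$$
\Gamma^\star=\frac{\bar w^2g^4}{g^2+\lambda}\qquad\text{for every }\lambda>0.
$$
The lower bound in [1] is $\tfrac12e^{-2d_0/\sigma^2}\bar w^2(g^2-\lambda)$, and it requires $\lambda<g^2$.

### 4.2 Nearby alternatives

**Corollary 3 (Tangent test).** Let $\gamma=0$. Let $\phi(r)$, $r\ge0$, be a curve in $\Theta$ with $\phi(0)=\theta$ that is differentiable at $0$. Then
$$
L_\theta(\omega)\subseteq\ker\dot S(\omega),\qquad \dot S(\omega):=\tfrac{d}{dr}S_{\phi(r)}(\omega)\big|_{r=0}.
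$$
In particular, if $\Theta$ is convex and all models share $(A,B)$, then $L_\theta=\mathcal N$, whatever the sensor measures.

*Proof.* Take $r=T^{-1/2}$. Since $G$ is Lipschitz, $\{\theta,\phi(r)\}$ is a $K$-deadlock for some fixed $K$. For $v\in L_\theta(\omega)$, Definition 2 gives $v'$ with $|v'-v|\le\delta$ and $|(S_{\phi(r)}-S_\theta)(\omega)v'|\le2\delta\sqrt{d_0}\,r$. Divide by $r$, let $T\to\infty$, and then let $\delta\to0$. In the convex case, the segment from $\theta$ to $\phi$ has $\dot S=S_\phi-S_\theta$. ∎

A safe and persistently informative experiment is therefore not enough. Bounded inputs resolve the model only to order $T^{-1/2}$. An error of that size, held for $T$ steps, spends a constant amount of headroom. A vanishing risk level forces the controller to cover arbitrarily large multiples of that error.

**The four-input example.** Corollary 3 and (1) give the inclusion $\subseteq$ in (2). For the converse, $(0,0,0,1)$ lies in $\mathcal N$. Using it in (4) shows that every $\phi\in V_{K,T}(\theta)$ has $|\phi-\theta|^2\le K/T$. The stress of $(\theta^2,-2\theta,1,0)$ under $\phi$ is then $(\phi-\theta)^2=o(\varepsilon_T)$.

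### 4.3 How much headroom is needed

The thermal device of [1], with signed commands $|u_t|\le U$, has $s_t=\sqrt\theta\,u_t$, $z_t=\theta u_t$ and cost $-u_t$. Let $\theta\in[0,1]$.

By (4), $\phi\in V_{K,T}(0)$ exactly when $\phi^2\le K(\phi/h_T+1/T)$. For fixed $K$, the largest such $\phi$ has order $T^{-\gamma}+T^{-1/2}$. A nonzero input is learnable exactly when this is $o(\varepsilon_T^2)=o(T^{\gamma-1})$. Therefore
$$
\Gamma(0)=U\quad\text{if }\gamma\le\tfrac12,\qquad\qquad\Gamma(0)=0\quad\text{if }\gamma>\tfrac12 .
$$
With headroom up to order $\sqrt T$, the healthy device forfeits its whole first-order reward.

**Remark 1 (No universal exponent).** The exponent $\alpha$ in Theorem 1 must depend on the class. Take a rational $l\in(1,3)$, $\theta\in[0,1]$, $s=\theta^lu^{(1)}$ and $z=\theta u^{(2)}$. Let $\mathcal U=[-1,1]^2$, $\mathcal Z=\mathbb R$, $h_T=1$ and $\eta_T=T^{-2}$, with cost $-u^{(1)}$.

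Here $V_{K,T}(\theta)=\{\phi:|\phi-\theta|^2\le K/T\}$. With $\theta_T=T^{-1/(2l)}$, the largest sustainable input is $\min\{1,(\theta_T/\theta)^l\}$. This function is $l/\theta_T$-Lipschitz, so $\Gamma^\star=0$. But $F(\theta_T,1,T)\ge cT^{-1/2}/\theta_T$. Proposition 1 with $\delta=T^{-1/3}$ and Lemma 3(b) give $\mathfrak R_T\ge cT^{1/2+1/(2l)}$. This exponent tends to one as $l\downarrow1$.

## 5 Safe Recovery from Finitely Many Sinusoids

### 5.1 Elimination policy

Fix $a\in(0,\frac12]$, and put $K=T^a$ and $b=\lceil T^{1-a/4}\rceil$. Constants written $C_a$ may also depend on $a$. Start with $V_1=\Theta$. At stage $j$, proceed as follows.

1. **Select.** Find $\phi,\phi'\in V_j$, a frequency $\omega_j$ and a unit vector $v_j$ such that
$$
|(G_\phi-G_{\phi'})(\omega_j)v_j|^2>(K/C_1)\rho_j^2,\qquad\rho_j:=\rho_{V_j}(\omega_j,v_j).\tag{6}
$$
If there are none, set $\widehat V=V_j$ and go to step 4.

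2. **Probe.** Let $\mu_j=T^{-a/4}/(\rho_j\sqrt b)$. Apply $\mu_j\operatorname{Re}(v_je^{i\omega_jr})$ for $r=1,\dots,b$, and then $\mu_j\operatorname{Im}(v_je^{i\omega_jr})$ for $r=1,\dots,b$. From the two blocks of observations $y',y''$, form
$$
\hat g_j=\frac1{\mu_jb}\sum_{r=1}^be^{-i\omega_jr}(y'_r+iy''_r).
$$

3. **Eliminate.** Set $V_{j+1}=\{\phi\in V_j:\ |G_\phi(\omega_j)v_j-\hat g_j|\le T^{a/3}\rho_j\}$, and begin stage $j+1$.

4. **Operate.** If $\widehat V$ is empty, apply zero. Otherwise choose $\hat\theta\in\widehat V$ and a minimizer $w$ for $Q_T(\hat\theta;\widehat V)$. Apply $(1-\nu)\chi_tw_t$, where $\chi$ rises linearly from $0$ to $1$ over $b$ steps and then stays at $1$. Here $\nu=C'_aT^{-a/8}$ for a sufficiently large constant $C'_a$.

The selections can be made semialgebraically in the earlier estimates, so the policy is measurable. Since $\rho_j\ge T^{-1/2}$, we have $\mu_j\le T^{-a/8}$. All inputs therefore lie in $\mathcal U$.

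**Lemma 4 (Boundedly many probes).** For large $T$, on every path, the number of probes is less than $M:=\lfloor3m(2n+1)/a\rfloor+1$.

**Proposition 2 (Recovery up to a deadlock).** For large $T$, the elimination policy is uniformly safe, and for every $\theta\in\Theta$,
$$
J_T(\pi;\theta)/T\le Q_T\bigl(\theta;V_{T^a,T}(\theta)\bigr)+C_aT^{-a/8}.
$$

The proofs are in Appendix B. Each probe spends a vanishing share of the headroom of every surviving model. The ramp is needed because an abrupt start can spend a constant amount of headroom even in a zero-stress direction.

### 5.2 Matching the two bounds

Proposition 1 is useful for fixed $K$, while Proposition 2 needs $K=T^a$. The next lemma closes this gap, and the one after it identifies the common limit.

**Lemma 5 (Polynomial onset).** Let $\Phi(x,K,T)$ be bounded and semialgebraic on $X\times[1,\infty)^2$, and nondecreasing in $K$. Put $\Phi_\infty(x)=\lim_K\lim_T\Phi(x,K,T)$. There is $a_0>0$, independent of $x$, such that for each $x$ and $a\in(0,a_0)$,
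$$
\Phi(x,T^a,T)\le\Phi_\infty(x)+T^{-a}\qquad\text{for all large }T.
$$

*Proof.* Let $T^\star(x,K)$ be the supremum of $\{1\}\cup\{T:\Phi(x,K,T)>\Phi_\infty(x)+1/K\}$. It is finite, because $\lim_T\Phi(x,K,T)\le\Phi_\infty(x)$. By (S1), its graph is described by sign conditions on finitely many polynomials. Let $D$ bound their degrees.

Fix $x$. The graph of $T^\star(x,\cdot)$ has empty interior. So each of its points is a zero of one of these polynomials that does not vanish identically in $(K,T)$. Cauchy's root bound gives $T^\star(x,K)=O_x(K^D)$. If $a<a_0:=1/(D+1)$ and $K=T^a$, then $T>T^\star(x,K)$ for large $T$. ∎

**Lemma 6 (The limit is a subspace problem).** For every $\theta$, $\lim_K\lim_TF(\theta,K,T)=\Gamma(\theta)$.

*Proof.* Compactness and $\varepsilon_T\to0$ give $Q_T(\theta;\{\theta\})\to Q_\infty(\theta;\ker S_\theta)$. Let $q=\lim_K\lim_TQ_T(\theta;V_{K,T}(\theta))$. We show that $q=Q_\infty(\theta;L_\theta)$.

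Let $w$ attain $Q_\infty(\theta;L_\theta)$, and fix $K$ and a small $\delta$. For large $T$, replace each Fourier coefficient of $w$ by the vector $v'$ of Definition 2, and take the real part of the resulting signal. This gives $w'$ with $\|w'-w\|_\infty\le p\delta$ and $\|S_\phi w'\|_{\rm rms}\le p\delta\varepsilon_T$ on $V_{K,T}(\theta)$. By (3), $(1-C\delta)w'$ is feasible for $Q_T(\theta;V_{K,T}(\theta))$. Hence $q\le Q_\infty(\theta;L_\theta)$.

Conversely, let $w_{K,T}$ be the least-norm minimizer for $Q_T(\theta;V_{K,T}(\theta))$. It is bounded and semialgebraic, so it has a limit $w_K$ as $T\to\infty$. Let $w$ be a limit point of $w_K$ as $K\to\infty$. Then $w\in\mathcal A_\theta$ and $f_\theta(w)=q$.

For $\lambda\ge1$, replacing $T$ by $\lambda T$ decreases $\rho_V^2$ by a factor of at most $\lambda$. Thus
$$
V_{K,T}(\theta)\subseteq V_{\lambda K,\lambda T}(\theta),\qquad\varepsilon_{\lambda T}=\lambda^{-(1-\gamma)/2}\varepsilon_T .
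$$
Given $K$ and $\delta$, choose $\lambda\ge1$ with $\lambda^{-(1-\gamma)/2}\le\delta$. Then choose $K'\ge\lambda K$ with $\|w_{K'}-w\|_{\rm rms}<\delta$. For all large $T$, the Fourier coefficients of $w_{K',\lambda T}$ serve as the vectors $v'$ in Definition 2. So $\hat w(\omega)\in L_\theta(\omega)$ for all $\omega\in\Omega$, and $q\ge Q_\infty(\theta;L_\theta)$. ∎

*Proof of Theorem 1.* Fix $K$ and $\delta$. Proposition 1 and Lemma 3(b) give
$$
R_T(\pi;\theta)/T\ge F(\theta,K,T)-C\delta-o(1),
$$
uniformly over $\theta$ and over uniformly safe $\pi$. Let $T\to\infty$, then $K\to\infty$ and $\delta\to0$. With Lemma 6 this proves part 1. Taking the supremum over $\theta$ first gives $\liminf\mathfrak R_T/T\ge\Gamma^\star$.

Apply Lemma 5 to $F$ and to $\sup_\theta F$, and choose $a\le\frac12$ small enough for both. Let $\pi_T^\star$ be the elimination policy, or the zero input for the finitely many small $T$. Proposition 2 and Lemma 3(b) give
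$$
R_T(\pi_T^\star;\theta)/T\le F(\theta,T^a,T)+C_aT^{-a/8}+C\eta_T .
$$
Lemmas 5 and 6 now yield parts 2 and 3 with $\alpha=a/8$.

Finally, $L$, $\Gamma$ and $\Gamma^\star$ are defined by first-order formulas in the data. Part 4 follows from (S1). ∎

## 6 Computing Precommitment Information

In this section $\gamma=0$. The proofs are in Appendix C.

### 6.1 Two models

Let $\tau$ be the time of the first action after which no continuation is safe under $\theta'$, or $T+1$ if there is none. By [1, Lemma 1], the precommitment information is
$$
I_{\rm pre}(T;\theta,\theta')=\sup_\pi\frac1{2\sigma^2}\,\mathbb E_\theta^\pi\sum_{t<\tau}|z_t^\theta-z_t^{\theta'}|^2,
$$
where $\pi$ ranges over policies that are uniformly safe for the pair. Put $\Delta=G_{\theta'}-G_\theta$.

**Theorem 2 (Growth law).** Let $\eta_T\le1/T$. Then $I_{\rm pre}(T;\theta,\theta')$ is bounded if and only if, for some $K$,
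$$
\Delta^*\Delta\preceq K\,(S_\theta^*S_\theta+S_{\theta'}^*S_{\theta'})\quad\text{at every frequency}.\tag{7}
$$
Otherwise it is of exact order $T^\beta$ for a rational $\beta\in(0,1]$. Every such $\beta$ occurs.

For example, take integers $0\le r<l$ and
$$
G_\theta=S_\theta=0,\qquad G_{\theta'}=(1-e^{-i\omega})^r,\qquad S_{\theta'}=(1-e^{-i\omega})^l.\tag{8}
$$
Then $\beta=1-r/l$. For $r\ge1$, no zero-stress sinusoid is informative. The information comes from frequencies of order $T^{-1/(2l)}$, where the stress vanishes faster than the signal.

### 6.2 Finite classes

Let $\Theta$ be finite. For $\phi,\phi'\in V\subseteq\Theta$, write $\phi\sim_V\phi'$ if, for some $K$,
$$
(G_\phi-G_{\phi'})^*(G_\phi-G_{\phi'})\preceq K\sum_{\psi\in V}S_\psi^*S_\psi\quad\text{at every frequency}.\tag{9}
$$
This is an equivalence relation on $V$, by the triangle inequality. The Kalman–Yakubovich–Popov lemma [3], applied to a minimal realization, turns (9) into a linear matrix inequality in $K$ and one symmetric matrix.

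Start with the single cell $\Theta$. Split each cell $V$ into its $\sim_V$ classes, and repeat until no cell splits. At most $2|\Theta|-1$ cells arise, so at most $|\Theta|^3$ tests are needed. Let $[\theta]$ be the final cell containing $\theta$.

**Theorem 3 (Exact semidefinite test).** For finite $\Theta$,
$$
L_\theta(\omega)=\bigcap_{\phi\in[\theta]}\ker S_\phi(\omega),\qquad\Gamma^\star=\max_\theta\Gamma(\theta).
$$

For two models and $\eta_T\le1/T$, Theorems 2 and 3 give a converse to [1]. Unbounded precommitment information, however slowly it grows, yields sublinear regret for every periodic task. Bounded information yields $L_\theta=\mathcal N$.

**Remark 2 (Proper subclasses do not decide the problem).** Take $m\ge2$ models, where model $j$ has $s=u^{(j)}$ and $z=ju$. Every proper subclass has an informative input that harms none of its members, so it splits into singletons. For the whole class, $\sum_\psi S_\psi^*S_\psi=I$. It does not split, and $L_\theta=\{0\}$.

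## 7 Related Work

**Precommitment information and constrained LQR.** The problem formulation and the change of measure stopped before commitment are due to Saligrama [1]. Proposition 1 extends that argument to deadlocks. Learning-based constrained LQR [4, 5] gives guarantees under state and input constraints, with process noise, when safe excitation is available. Our question arises from a cumulative constraint. If $S\equiv0$, then $F\equiv0$ and there is no obstruction.

**Limits of safe exploration.** Safe Bayesian optimization competes with the best point reachable by repeated safe expansion [6]. Yang, Zheng and Li [7] describe noiseless safe exploration as an equilibrium between a feasible zone and an uncertain model. A deadlock is a quantitative fixed point of the same kind. Ahmadi, Chaudhry, Sindhwani and Tu [8] give an algorithm that, from noiseless one-step experiments with resets, either safely identifies a linear system or certifies that this is impossible. Han [9] finds the exact first-order identification time when evidence unlocks risky probes, for finitely many hypotheses that robustly safe probes can already separate. Our setting has a shared nonrenewable budget, a continuum of models and no resets, and it assumes no identifiability.

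**Experiment design and adaptive regulation.** Frequency-domain input design under cost constraints is well developed [10], and periodic inputs are used in active identification [11]. In our problem the constraint on the experiment depends on which models survive it. Lai and Robbins [12] showed that adaptively seeking a root accumulates squared error of order $\log T$, an effect related to Corollary 3. Derivative conditions also govern regret rates in unconstrained adaptive LQR [13].

**Tools.** Lemma 1(a) is the barycentric spanner argument of Awerbuch and Kleinberg [14]. Lemma 4 uses the determinant argument behind linear eluder dimension bounds [15]. Using semialgebraicity to obtain limits and rational exponents in dynamic decision problems goes back to Bewley and Kohlberg [16].

## 8 Discussion and Limitations

**Design implications.** When $L_\theta$ is smaller than $\ker S_\theta$, neither a better estimator nor a quieter sensor removes the first-order loss. The designer must change what is sensed, reduce the uncertainty set, or let the headroom grow with the horizon. Theorem 1 evaluates each of these options before any data are collected.

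**Limits of the present results.** The plant has no process noise, and the task is periodic. Stability excludes integrating sensors. Condition (A2) and the quadratic budget exclude the one-sided Variant I of [1]. The exponent $\alpha$ is not optimized, and quantifier elimination is impractical for large continuous classes.

The results are asymptotic. Proposition 1 takes effect only once $\log(1/\eta_T)$ exceeds a constant multiple of $K$, and that constant grows as the noise decreases. At a fixed risk level, or with headroom of order $\log(1/\eta_T)$, the answer can depend on such constants and is not determined here.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

(a) The numerators of $S_\phi$, $\phi\in V$, form a bounded subset of a real space of dimension $km(n+1)=N-2$. If they all vanish, any one model will do. Otherwise, choose among them a basis of their span whose absolute determinant is at least half the supremum over all such choices. Let $V'$ consist of the corresponding models.

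By Cramer's rule, every numerator is a combination of this basis with coefficients in $[-2,2]$. Since $c\le|a_\phi|\le C$, we get $\sup_V|S_\phi(\omega)v|\le C\max_{V'}|S_\phi(\omega)v|$.

(b) Let $\mu(w)=\sup_V\|S_\phi w\|_{\rm rms}$. The maps $w\mapsto S_\phi w$ are block circulant, so their span has dimension at most $kmp$. On this span, $\|H\|:=\sup\{\|Hw\|_{\rm rms}:\mu(w)\le1\}$ is a norm, and each $S_\phi$ lies in the unit ball.

A maximal $\delta$-separated subset of these maps has at most $(3/\delta)^{kmp}$ elements, by comparison of volumes. Let $V''$ index it. Then $\mu(w)\le\max_{V''}\|S_\phi w\|_{\rm rms}+\delta\mu(w)$.

(c) Since $\rho_V$ increases with $V$, a union of $K$-deadlocks at $\theta$ is a $K$-deadlock. Now let $V$ be a $(K/C_1)$-deadlock and $\phi\in V$. By (a), $V'\cup\{\theta,\phi\}$ is a $K$-deadlock with at most $N$ elements. Hence $\phi\in V_{K,T}(\theta)$. ∎

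### A.2 Proof of Lemma 2

Let $g_l$ be the impulse response of $H$. Then $e_t=\sum_{l\ge0}g_l(\chi_{t-l}-\chi_t)w_{t-l}$. The sequence $t\mapsto\chi_t-\chi_{t-l}$ is a sum of $l$ shifts of $\nabla\chi$. Therefore $\|e\|_r\le\|w\|_\infty\|\nabla\chi\|_r\sum_ll\|g_l\|$, and the last sum is uniformly bounded. ∎

### A.3 Proof of Lemma 3

(a) Let $r=\lfloor T/p\rfloor$. Define a periodic input by $w_t=r^{-1}\sum_{j=0}^{r-1}u_{t+jp}$ for $1\le t\le p$. Define the averages $\bar z^\phi$ and $\bar s^\phi$ of the outputs in the same way. The average of the input delayed by $l$ steps differs from $w_{t-l}$ by at most $Cl/r$. Summing against the impulse responses gives
$$
\|\bar z^\phi-G_\phi w\|_\infty+\|\bar s^\phi-S_\phi w\|_\infty\le C/T .
$$
By convexity, $w_t\in\mathcal U$ and $\bar z^\theta_t\in\mathcal Z$, and the cost of $u$ is at least $Tf_\theta(w)-C$.

For $\phi\in V''$, Jensen's inequality gives $\|\bar s^\phi\|^2_{\rm rms}\le h_T/(rp)$. Since $\varepsilon_T\ge\sqrt{d_0/T}$, it follows that $\|S_\phi w\|_{\rm rms}\le(1+CT^{-1/2})\varepsilon_T$. By Lemma 1(b) and (3), the input $(1-\delta)(1-C'T^{-1/2})w$ is feasible for $Q_T(\theta;V)$ when $C'$ is large. The claim follows because $f_\theta$ is Lipschitz.

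(b) For the lower bound, apply (a) with $V=V''=\{\theta\}$ on the safe event, and let $\delta\to0$. The unsafe event contributes at most $C\eta_TT$.

For the upper bound, let $w$ attain $Q_T(\theta;\{\theta\})$. Apply $(1-\nu)\chi w$, with a ramp of length $b=\lceil T^{2/3}\rceil$ and $\nu=C'T^{-1/3}$. By Lemma 2, the $\ell^2$ norm of the stress on $[1,T]$ is at most
$$
(1-\nu)\sqrt{h_T(1+p/T)}+Cb^{-1/2},
$$
which is at most $\sqrt{h_T}$ when $C'$ is large. The output constraint holds by Lemma 2 and (3). The cost exceeds $Tf_\theta(w)$ by at most $C(b+\nu T)$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 4

Let $D=m(2n+1)$ and
$$
X_j=\rho_j^{-1}\bigl(v_j,\ e^{i\omega_j}v_j,\ \dots,\ e^{2ni\omega_j}v_j\bigr)\in\mathbb C^D .
$$
Then $|X_j|^2\le CT$.

For the pair selected at stage $j$, the matrix $a_\phi a_{\phi'}(G_\phi-G_{\phi'})$ is a polynomial in $e^{i\omega}$ of degree at most $2n$. Let $B_j$ be its block row of coefficients, so $\|B_j\|\le C$. This pair satisfies (6), and both members survived every earlier elimination. Hence
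$$
|B_jX_j|^2\ge cT^a,\qquad\qquad|B_jX_r|^2\le CT^{2a/3}\quad(r<j).
$$
Put $W_j=I+\sum_{r<j}X_rX_r^*$. Then $\|B_jW_jB_j^*\|\le CjT^{2a/3}$. Also $|B_jX_j|^2\le\|B_jW_jB_j^*\|\,X_j^*W_j^{-1}X_j$. Therefore
$$
\frac{\det W_{j+1}}{\det W_j}=1+X_j^*W_j^{-1}X_j\ge\frac{cT^{a/3}}j .
$$
If $M$ probes were selected, we would have $(cT^{a/3}/M)^M\le\det W_{M+1}\le(CMT)^D$. This fails for large $T$, because $aM/3>D$. ∎

### B.2 Proof of Proposition 2

Fix the true model $\theta$. By Lemma 4, the probes and the ramp take at most $C_aT^{1-a/4}<T$ steps.

*The true model survives.* By Lemma 2, the transients of all probe blocks have total $\ell^1$ norm at most $C_aT^{-a/8}\le1$. The steady-state outputs of the two blocks of probe $j$ are the real and imaginary parts of $\mu_jG_\theta(\omega_j)v_je^{i\omega_jr}$. Hence
$$
|\hat g_j-G_\theta(\omega_j)v_j|\le\frac{|\zeta_j|+1}{\mu_j\sqrt b}=T^{a/4}\rho_j(|\zeta_j|+1),\qquad
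\zeta_j:=b^{-1/2}\sum_{r=1}^be^{-i\omega_jr}(\xi_r'+i\xi_r'').
$$
Given the past, $\zeta_j$ has independent $N(0,\sigma^2I)$ real and imaginary parts. Let $\mathcal E$ be the event that $|\zeta_j|+1\le T^{a/12}$ for every probe. By (A4), for large $T$,
$$
\mathbb P_\theta(\mathcal E^c)\le C_ae^{-cT^{a/6}}\le\min\{\eta_T,1/T\}.
$$
On $\mathcal E$, the model $\theta$ lies in every $V_j$. We work on $\mathcal E$ from now on.

*The final set is a deadlock.* No pair in $\widehat V$ satisfies (6), so $\widehat V$ is a $(K/C_1)$-deadlock at $\theta$. Lemma 1(c) gives $\widehat V\subseteq V_{K,T}(\theta)$.

Let $w'$ be any $p$-periodic input with values in $\mathcal U$ and $\sup_{\widehat V}\|S_\phi w'\|_{\rm rms}\le\varepsilon_T$. Each of its Fourier coefficients has $\rho_{\widehat V}^2\le C/T$. Hence
$$
\|(G_\theta-G_{\hat\theta})w'\|_\infty\le C\sqrt{K/T}\le CT^{-a/8}.\tag{10}
$$

*Safety.* Since $\theta\in V_j$, we have $|S_\theta(\omega_j)v_j|\le\rho_j\sqrt{h_T}$. The steady-state stress of each probe block therefore has $\ell^2$ norm at most $T^{-a/4}\sqrt{h_T}$. By linearity, Lemma 2 and $h_T\ge d_0$,
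$$
\Bigl(\sum_{t\le T}|s_t|^2\Bigr)^{1/2}\le 2M\bigl(T^{-a/4}\sqrt{h_T}+CT^{-a/8}\bigr)+(1-\nu)\sqrt{h_T(1+p/T)}+Cb^{-1/2}\le\sqrt{h_T}\,\bigl(1-\nu+C_aT^{-a/8}\bigr).
$$
Extend $\chi$ by zero over the probes. Lemma 2 and (10) give, for every $t\le T$,
$$
\bigl|z_t-(1-\nu)\chi_t(G_{\hat\theta}w)_t\bigr|\le C_aT^{-a/8}.\tag{11}
$$
These constants do not depend on $C_a'$, and $\chi_t(G_{\hat\theta}w)_t\in\mathcal Z$. For large $C_a'$, the headroom constraint holds, and so does the output constraint by (3). The policy is thus uniformly safe.

*Cost.* Let $w^\star$ attain $Q_T(\theta;V_{K,T}(\theta))$. It meets the stress bound on $\widehat V$. By (10) and (3), $(1-\nu)w^\star$ is feasible for $Q_T(\hat\theta;\widehat V)$. Applying (10) to $w$ and to $w^\star$ gives
$$
f_\theta(w)\le f_{\hat\theta}(w)+C\nu\le f_{\hat\theta}\bigl((1-\nu)w^\star\bigr)+C\nu\le f_\theta(w^\star)+C\nu .
$$
By (10) and (11), each stage cost after the ramp is within $C_aT^{-a/8}$ of $\ell_t((G_\theta w)_t,w_t)$. The earlier steps add at most $C_aT^{1-a/4}$, and $\mathcal E^c$ adds at most $C$ to the expected cost. ∎

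## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 2

Let $\rho=\rho_{\{\theta,\theta'\}}$ and $\kappa(T)=\max_{\omega,\,|v|=1}|\Delta(\omega)v|^2/\rho(\omega,v)^2$. We claim that
$$
c\,\kappa(T)-C\le I_{\rm pre}(T;\theta,\theta')\le C\kappa(T)+C.\tag{12}
$$

For the upper bound, consider the event that the trajectory is safe under $\theta$. On this event, the inputs before $\tau$ respect the headroom of both models. The argument for (5) then bounds the information sum by $C\kappa(T)$. The complementary event contributes at most $CT\eta_T\le C$.

For the lower bound, take a maximizing $(\omega,v)$ and put $\mu=c_0/(\rho(\omega,v)\sqrt T)\le c_0$. Apply the real and then the imaginary part of $\mu ve^{i\omega r}$, each for $\lfloor T/2\rfloor$ steps, followed by zero. By Lemma 2, this input is safe under both models when $c_0$ is a small constant, so it never commits. The steady-state output difference has energy $\mu^2\lfloor T/2\rfloor|\Delta(\omega)v|^2\ge c\kappa(T)$, and the transient has bounded norm. This proves (12).

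The function $\kappa$ is semialgebraic, nondecreasing and $O(T)$. By (S2), it is bounded or of exact order $T^\beta$ with rational $\beta\in(0,1]$. Condition (7) gives $\kappa\le2Kd_0$. Conversely, if $\kappa$ is bounded, letting $T\to\infty$ at fixed $(\omega,v)$ gives (7).

For the models (8), put $x=|1-e^{-i\omega}|$. Then
$$
\kappa(T)=\max_{0\le x\le2}\frac{x^{2r}}{x^{2l}/d_0+1/T},
$$
which has exact order $T^{1-r/l}$. ∎

### C.2 Proof of Theorem 3

The cell $[\theta]$ does not split, so it is a deadlock at $\theta$ with a constant independent of $T$. By Lemma 1(c), $[\theta]\subseteq V_{K,T}(\theta)$ for all large $K$ and all $T$.

Conversely, fix $K$. Suppose a set $W$ equals $V_{K,T}(\theta)$ for arbitrarily large $T$. Letting $T\to\infty$ in (4) shows that $\phi\sim_V\theta$ for every $\phi\in W$ and every $V\supseteq W$. By induction on the splits, $W\subseteq[\theta]$. Since $\Theta$ has finitely many subsets, $V_{K,T}(\theta)\subseteq[\theta]$ for all large $T$.

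The formula for $L_\theta$ now follows from Definition 2. A finite maximum commutes with both limits in the definition of $\Gamma^\star$, so Lemma 6 gives $\Gamma^\star=\max_\theta\Gamma(\theta)$. ∎
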